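\documentclass[fleqn,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.57cm]{geometry}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\SE}{\mathrm{SE}}
\newcommand{\pto}{\stackrel{p}{\rightarrow}}
\newcommand{\dto}{\stackrel{d}{\rightarrow}}
\newcommand{\jb}[1]{\langle #1\rangle}
\allowdisplaybreaks

\title{The Kalman Smoother for the CO$_2$ Airborne Fraction at Net Zero:\\ A Spurious Sink Collapse and Its Repair}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Kalman smoother has been proposed for estimating the time-varying CO$_2$ airborne fraction in scenarios where emissions pass through zero. Its output is stable there. The airborne fraction itself has a pole, however, because the carbon sinks remain active. We derive the limiting behavior of the smoother in this situation, with both variances estimated by maximum likelihood from $T$ observations. The sink uptake implied by the smoother collapses to zero at net zero, along an explicit profile that is the same for all scenarios. The reported standard error converges to $\frac{\sqrt\pi}{2}s/\sqrt{bm}$, whatever the noise variance. Here $s$ is the true uptake at net zero, and $bm$ is the yearly decline of emissions times cumulative absolute emissions. The confidence band fails over a window of order $T^{20/27}$, and the pole slows convergence to the rate $T^{1/6}$ even far from net zero. Replacing the smoother's reflection rule by an intercept gives pointwise bands that are asymptotically valid through net zero, and restores the rate $T^{1/3}$.
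\end{abstract}

\newpage

The \emph{airborne fraction} (AF) relates the yearly change in atmospheric CO$_2$, $G_t$, to yearly anthropogenic emissions, $E_t$. The ratio $G_t/E_t$ becomes erratic when emissions approach zero, which complicates the study of mitigation scenarios \citep{Pressburger2023}. \citet{BHK2024}, henceforth BHK, propose to estimate the AF by regression. For scenarios, they let the coefficient in $G_t=\alpha_tE_t+u_t$ follow a random walk, reflect it when emissions first turn negative, and apply the Kalman smoother. This produces a stable path through net zero, together with a confidence band. Later work has treated measurement error and trends in the historical sample \citep{VG2024,Vera2026}.

The limit theory in BHK concerns a constant AF, and we know of none for their time-varying estimator. There is reason to want one. The sinks do not stop absorbing carbon when emissions stop. In the SSP1-2.6 scenario studied by BHK, atmospheric changes turn negative in 2060, and emissions only in 2077. The coefficient $\alpha_t$ therefore has a pole at net zero, which a random walk cannot reproduce. What, then, does the smoother estimate at net zero, and what does its band measure?

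We answer both questions with explicit constants. The smoother replaces the pole by a bounded profile, whose width is of order $T^{2/3}$. In doing so it reports a temporary collapse of the sinks that is absent from the data. The missing uptake reappears in the standard error, which converges to a multiple of the true uptake and does not depend on the noise. The likelihood also responds to the pole by inflating the variance of the random walk, so precision is lost throughout the sample.

We then show that one additional constant in the regression removes these problems. The constant is the sink uptake at net zero. The resulting estimator is still computed by the Kalman smoother, and it needs no reflection.

The closest statistical work concerns smoothing with a Brownian motion prior, which corresponds to a constant regressor. \citet{SvdV2015a} and \citet{TravisRay2023} study pointwise coverage for a deterministic prior scale. \citet{Wahba1985} and \citet{SvdV2015b} study a scale chosen by likelihood. The latter paper allows general Gaussian priors. It obtains rates, and coverage at most design points once the intervals are enlarged by a sufficiently large constant. Such bands are known to be reliable on average rather than at each point \citep{Nychka1988}, and \citet{Gaiffas2005} gives rates for a smooth function at a point where the design degenerates. These results do not describe a coefficient with a pole at a zero of its regressor. For that case we determine the estimated scale, the shape of the bias, and the coverage of the unenlarged band at the points where it fails.

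\section*{Atmospheric changes, emissions, and the pole at net zero}

We describe a scenario in rescaled time, as is usual for time-varying regressions \citep{Robinson1989}. For $t=1,\dots,T$, let
\begin{align}\label{eq:dgp}
G_t=\mu_t+u_t,\qquad \mu_t=g(t/T)+O(T^{-2/3}),\qquad E_t=e(t/T)+O(T^{-2/3}),
\end{align}
uniformly in $t$. The $u_t$ are independent $N(0,\sigma^2)$ variables with $\sigma>0$. The numbers $\mu_t$ and $E_t\neq0$ are non-random, and $e,g\in C^3[0,1]$. The function $e$ has exactly one zero, $r_0\in(0,1)$, and we assume
\begin{align}\label{eq:bsm}
b:=-e'(r_0)>0,\qquad s:=-g(r_0)>0,\qquad\text{and write}\quad m:=\int_0^1|e(r)|\,dr .
\end{align}
Net zero is reached at $t_0=Tr_0$. At that time emissions fall by $b/T$ per year, and the mean sink uptake $S_t=E_t-\mu_t$ is $s+o(1)$. Cumulative absolute emissions are asymptotic to $mT$. The remainders in \eqref{eq:dgp} allow irregularities much larger than one year's change in emissions. If these are random and independent of the errors, we condition on them.

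The only coefficient for which $G_t=\alpha_tE_t+u_t$ has a zero-mean error is
\begin{align*}
\alpha_t=\mu_t/E_t=1-S_t/E_t .
\end{align*}
This is the true AF. Near $t_0$ it behaves like $-s/E_t$.

\section*{The Kalman smoother estimator of the airborne fraction}

Let $\tau$ be the first year with $E_t<0$. The working model of BHK (their Supplementary Information) is
\begin{align}\label{eq:bhk}
G_t=\alpha_tE_t+u_t,\qquad
\alpha_{t+1}=\begin{cases}\alpha_t+\eta_t,&t+1\neq\tau,\\ 1-\alpha_t+\eta_t,&t+1=\tau,\end{cases}
\end{align}
with independent Gaussian disturbances of variances $\sigma_u^2$ and $\sigma_\eta^2$. We use the standard diffuse initialization \citep{DK2012}. The likelihood is maximized over $\sigma_u^2>0$ and $q=\sigma_\eta^2/\sigma_u^2\in[0,\bar q]$, where $\bar q>0$ is arbitrary but fixed. We write $\hat\alpha_t$ and $\SE_t$ for the smoothed mean and standard deviation at the maximizer $(\hat\sigma_u^2,\hat q)$. The $95\%$ band is $\hat\alpha_t\pm1.96\,\SE_t$. All probabilities below refer to \eqref{eq:dgp}.

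\subsection*{Statistical properties of the estimator}

The behavior of the smoother is governed by the time scale
\begin{align}\label{eq:hstar}
h_*=\left(\frac{m\sigma^2T^2}{J_+\,b\,s^2}\right)^{1/3},\qquad J_+=\frac{\Gamma(3/4)^2}{\sqrt2}\approx1.062 .
\end{align}
Proposition \ref{prop:main} of the Supplementary Information shows that $\hat\sigma_u^2\pto\sigma^2$ and $\hat q/q_*\pto1$, where $q_*=T^2/(b^2h_*^4)$ is of order $T^{-2/3}$. To first order, the fitted variability of the AF thus depends on the path $g$ only through its value at net zero.

The same proposition describes the sink uptake implied by the smoother. If $(t_0-t)/h_*\to x$, then
\begin{align}\label{eq:collapse}
(1-\hat\alpha_t)E_t\pto s\,|x|\,\phi_+(x),
\end{align}
where $\phi_+$ is the bounded solution of $-\phi''+x^2\phi=|x|$, given in closed form in Proposition \ref{prop:layer}. The true uptake tends to $s$ for every $x$. The factor $|x|\phi_+(x)$ has a V-shaped zero at $x=0$, crosses one at $|x|=x_+\approx1.53$, and then approaches one from above. The smoother therefore shows a collapse of the sinks, with an overshoot on either side. At net zero itself,
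\begin{align}\label{eq:se}
\frac{\hat\alpha_\tau}{T^{1/3}}\pto\frac{\sqrt\pi}{2}\left(\frac{J_+s^5}{b^2m\sigma^2}\right)^{1/3},
\qquad
\SE_\tau\pto\frac{\sqrt\pi}{2}\,\frac{s}{\sqrt{bm}} .
\end{align}
The usual roles are reversed. The point estimate depends on the noise variance, while the standard error is determined by the scenario alone.

The band fails over a longer period than $h_*$. Put
\begin{align}\label{eq:dstar}
d_*=\left(8s^2h_*^{10}/\sigma^2\right)^{1/9},
\end{align}
which is of order $T^{20/27}$. Proposition \ref{prop:cover} shows that if $|t-t_0|/d_*\to z\in(0,\infty]$ and $t/T$ stays away from $0$ and $1$, then
\begin{align}\label{eq:cover}
P\big(|\hat\alpha_t-\alpha_t|\le1.96\,\SE_t\big)\to P\big(|Z/\sqrt2+z^{-9/2}|\le1.96\big),\qquad Z\sim N(0,1).
\end{align}
The limit is about $1\%$ at $z=0.75$, $91\%$ at $z=1$, and $99.4\%$ at $z=\infty$. For $|t-t_0|=o(d_*)$, coverage tends to zero, except near the two points $t_0\pm x_+h_*$ where the bias changes sign. Far from net zero the band covers, but the estimation error is of exact order $T^{-1/6}$.

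The reflection is not the cause of these problems. Without it, the same results hold with $J_+$ replaced by exactly $2J_+$ and with a different profile (Remark \ref{rem:plain}). The reflection halves the lack of fit due to the pole and changes none of the exponents.

For a sense of scale, take $\sigma=0.9$ GtC/yr, close to the historical estimate in BHK. Take also the round values $s=2$ GtC/yr, $b/T=0.2$ GtC/yr$^2$, and $mT=350$ GtC. The formulas give $h_*\approx7$ years, $d_*\approx13$ years, and $\SE_\tau\approx0.2$. The estimate just before net zero is about $-0.8$, whereas the true AF one year before net zero is $-9$. These numbers evaluate the asymptotic formulas and are not a fit to climate model output.

\section*{Estimating the airborne fraction through net zero}

The location of the pole is known, since $E_t$ is observed. Only its residue is unknown. Indeed, $g=-s+fe$, where $f=(g+s)/e$ belongs to $C^2[0,1]$. This suggests the working model
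\begin{align}\label{eq:new}
G_t=-S_0+\beta_tE_t+u_t,\qquad \beta_{t+1}=\beta_t+\eta_t,\qquad \alpha_t=\beta_t-S_0/E_t,
\end{align}
where the constant $S_0$ is the uptake at net zero and both $S_0$ and $\beta_1$ are diffuse. The two variances are estimated as before. Let $\tilde\alpha_t$ and $\widetilde{\SE}_t$ be the smoothed mean and standard deviation of $\beta_t-S_0/E_t$.

Suppose that $f$ is not constant. Proposition \ref{prop:repair} shows that the fitted variance ratio is now of order $T^{-4/3}$ and that, for every $\varepsilon\in(0,1/2)$,
\begin{align}\label{eq:valid}
\liminf_{T\to\infty}\ \min_{\varepsilon T\le t\le(1-\varepsilon)T}P\big(|\tilde\alpha_t-\alpha_t|\le1.96\,\widetilde{\SE}_t\big)\ge0.95 .
\end{align}
This includes the years closest to net zero, however small their emissions. Within $O(T^{5/6})$ years of net zero, the relative error of $\tilde\alpha_t$ is $O_p(T^{-5/12})$, and so is the error in the implied uptake. Far from net zero, the error of $\tilde\alpha_t$ is $O_p(T^{-1/3})$.

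\section*{Discussion}

Table \ref{tab:summary} summarizes the results. The smoother based on \eqref{eq:bhk} has the correct sign on each side of net zero. Its stability there, however, comes from suppressing the sink uptake, so its values should not be used to judge the strength of the sinks. Near net zero the AF is truly large, and an accurate estimator must be large too. The stable quantity is the uptake, which \eqref{eq:new} estimates directly. None of this affects the historical analysis in BHK, where emissions are far from zero.

\begin{table}[ht]
\centering
\caption{Asymptotic properties of the two estimators}\label{tab:summary}
\vspace{2mm}
\begin{tabular}{|l|c|c|}\hline
 & Reflection \eqref{eq:bhk} & Intercept \eqref{eq:new}\\ \hline
Order of the fitted variance ratio & $T^{-2/3}$ & $T^{-4/3}$\\
Limit of the implied uptake at net zero & $0$ & $s$\\
Relative error of the AF at net zero & tends to $100\%$ & $O_p(T^{-5/12})$\\
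Coverage of the $95\%$ band at net zero & $0$ & at least $95\%$\\
Error far from net zero & $T^{-1/6}$ & $T^{-1/3}$\\ \hline
\end{tabular}
\end{table}

Our results are asymptotic, and we have not assessed their accuracy for a sample as short as 2023--2100. They assume independent Gaussian errors and a single crossing with non-zero slope. Scenarios in which emissions settle at zero require a separate analysis.

\clearpage
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theproposition}{S\arabic{proposition}}
\renewcommand{\theremark}{S\arabic{remark}}
\begin{center}\textbf{\large Supplementary Information}\end{center}

\section{Setting and notation}

We assume \eqref{eq:dgp}--\eqref{eq:bsm} and put $\delta=T^{-2/3}$, so that $\tau-t_0=O(\delta T)$. Limits are taken as $T\to\infty$, and the index $t$ may depend on $T$. Bounds hold for large $T$, with positive constants $c,C$ that do not depend on $T$ or on time indices.

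We treat two designs together. Let $\iota_t=1$ for $t<\tau$ and $\iota_t=-1$ otherwise.
\begin{itemize}
\item The \emph{reflected design} ($+$) has $X_t=\iota_tE_t$, $Y_t=G_t-E_t/2$, $\alpha_t=1/2+\iota_t\beta_t$, and $v(x)=|x|$.
\item The \emph{plain design} ($-$) has $X_t=E_t$, $Y_t=G_t$, $\alpha_t=\beta_t$, and $v(x)=x$.
\end{itemize}
The model $Y_t=X_t\beta_t+u_t$, with $\beta_t$ an ordinary random walk, is \eqref{eq:bhk} in the first case and its unreflected version in the second. Let $X=\operatorname{diag}(X_t)$, let $D$ be the $(T-1)\times T$ first-difference matrix, and let $L=D'D$. Under the working model, $\beta$ given $Y$ is Gaussian with mean $\hat\beta=(X^2+q^{-1}L)^{-1}XY$ and covariance $\sigma_u^2(X^2+q^{-1}L)^{-1}$.

For $q>0$, define
\begin{align*}
h=\Big(\frac{T^2}{b^2q}\Big)^{1/4},\quad a=\frac{bh}{T},\quad x_t=\frac{t_0-t}{h},\quad \xi=\frac{X}{a},\quad R=(\xi^2+h^2L)^{-1}.
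\end{align*}
Since $q^{-1}=a^2h^2$, we have
\begin{align}\label{eq:smoother}
a\hat\beta=R\xi Y,\qquad a^2\,\mathrm{Var}(\beta_t\mid Y)=\sigma_u^2R_{tt}.
\end{align}
The vector $R\xi Y$ attains the minimum in
\begin{align}\label{eq:Q}
Q_q(Y):=\min_\psi\big\{\|Y-\xi\psi\|^2+h^2\|D\psi\|^2\big\}=Y'(I-\xi R\xi)Y .
\end{align}
The function $\omega(r)=e(r)/(b(r_0-r))$ is positive and $C^2$ on $[0,1]$, with $\omega(r_0)=1$. In both designs,
\begin{align}\label{eq:xi}
\xi_t=v(x_t)\,\omega(t/T)+O(\delta/a).
\end{align}
Write $\jb{x}=1+|x|$ and $\ell_t=h/\jb{x_t}$. We call a deterministic sequence $q$ \emph{admissible} if $q\to0$ and $T^2q\to\infty$. Then $h/\sqrt T\to\infty$ and $h/T\to0$. Consequently $\delta/a\to0$, $\jb{x_t}\le2T/h$, and $\min_t\ell_t\to\infty$.

\section{The limiting problem at net zero}

Let $\mathcal R(x,z)$ be the Green function of $-d^2/dx^2+x^2$ on $\mathbb R$. Put
\begin{align*}
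U(x)=\frac{\sqrt{2x}}{\Gamma(1/4)}K_{1/4}(x^2/2)\quad(x>0),\qquad \nu=\frac{2\Gamma(3/4)}{\Gamma(1/4)},
\end{align*}
where $K_{1/4}$ is the modified Bessel function. Then $U$ is the rapidly decaying solution of $U''=x^2U$ with $U(0)=1$, and $U'(0)=-\nu$. Hence $\mathcal R(0,z)=U(|z|)/(2\nu)$.

We use the following uniqueness fact repeatedly. If $V\ge0$ is continuous and not identically zero, then a bounded solution of $F''=VF$ on $\mathbb R$ vanishes, because $F^2$ is bounded and convex.

\begin{proposition}\label{prop:layer}
The bounded solutions of $-\phi''+x^2\phi=v$ in the two designs are
\begin{align*}
\phi_-(x)=\frac x2\int_0^1e^{-wx^2/2}(1-w^2)^{-1/4}\,dw,\qquad
\phi_+(x)=\phi_-(|x|)+\frac{\sqrt\pi}{2}U(|x|).
\end{align*}
As $|x|\to\infty$, they satisfy $v\phi_\pm=1+(2+o(1))x^{-4}$ and $\phi_\pm'=O(x^{-2})$. The equation $x\phi_\pm(x)=1$ has a unique positive root $x_\pm$. The constants $J_\pm=\int_{\mathbb R}\{(1-v\phi_\pm)^2+(\phi_\pm')^2\}\,dx$ are
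\begin{align*}
J_-=\pi\nu=\sqrt2\,\Gamma(3/4)^2,\qquad J_+=\pi\nu/2 .
\end{align*}
\end{proposition}

\begin{proof}
Differentiation under the integral gives
\begin{align*}
-\phi_-''+x^2\phi_-=-x\int_0^1\frac{\partial}{\partial w}\Big[(1-w^2)^{3/4}e^{-wx^2/2}\Big]dw=x .
\end{align*}
Also $\phi_-'(0)=\frac14B(\frac12,\frac34)=\sqrt\pi\,\nu/2$, where $B$ is the beta function. Thus $\phi_+'(0\pm)=0$, and $\phi_+$ solves its equation on all of $\mathbb R$. The expansions follow from Watson's lemma, since $(1-w^2)^{-1/4}=1+w^2/4+O(w^4)$.

On $(0,\infty)$, the function $F=\phi_\pm-1/x$ satisfies $-F''+x^2F=2/x^3>0$. It therefore has no non-positive local minimum. As $F(\infty)=0$, it is positive to the right of any zero, so it has at most one zero. It has one because $F(0+)=-\infty$ and $F>0$ eventually.

Integration by parts gives $\int(\phi')^2=\int v\phi(1-v\phi)$, and so $J_\pm=\int(1-v\phi_\pm)$. Insert $1=e^{-x^2/2}+\int_0^1\frac{x^2}{2}e^{-wx^2/2}dw$ and integrate over $x$ first. This yields
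\begin{align*}
J_-=\sqrt{2\pi}\Big[1-\frac12\int_0^1w^{-3/2}\big\{(1-w^2)^{-1/4}-1\big\}dw\Big]
=-\frac{\sqrt{2\pi}}{4}B\big(-\tfrac14,\tfrac34\big)=\sqrt2\,\Gamma(3/4)^2,
\end{align*}
with $B$ continued analytically. This equals $\pi\nu$, since $\Gamma(1/4)\Gamma(3/4)=\pi\sqrt2$. Finally,
\begin{align*}
\int_0^\infty xU\,dx=\int_0^\infty(-\phi_-''+x^2\phi_-)U\,dx=\phi_-'(0),
\end{align*}
so $J_+=J_--\sqrt\pi\,\phi_-'(0)=\pi\nu/2$.
\end{proof}

\begin{remark}
The equation for $\phi_-$ is the inner-layer equation of the resistive tearing mode in plasma physics \citep{FKR1963}. Its integral solution and the constant $J_-$ are classical in that literature, and are rederived here for completeness.
\end{remark}

\section{The smoother with a given variance ratio}

Throughout this section, $q$ is admissible. Approximating a smoother by a Green function is the equivalent-kernel method of \citet{Silverman1984} and \citet{Nychka1995}. We need a version that remains uniform where the regressor vanishes.

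\begin{proposition}\label{prop:kernel}
\begin{enumerate}
\item[(i)] For all $t,j$, and every fixed real $p$,
\begin{align*}
0<R_{tj}\le C\ell_th^{-2}e^{-c|j-t|/\ell_t},\qquad \sum_jR_{tj}\jb{x_j}^p\le C_p\jb{x_t}^{p-2}.
\end{align*}
\item[(ii)] If $x_t\to x$ and $x_j\to z$, then $hR_{tj}\to\mathcal R(x,z)$.
\item[(iii)] Let $|x_t|\to\infty$ and $t/T\to r\in(0,1)$. If $(t-j)/\ell_t\to z$, then $h^2R_{tj}/\ell_t\to e^{-\omega(r)|z|}/(2\omega(r))$. Moreover,
\begin{align*}
R_{tt}\sim\frac1{2\omega(r)h|x_t|},\qquad \sum_jR_{tj}^2\xi_j^2\sim\frac{R_{tt}}2 .
\end{align*}
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The matrix $R^{-1}$ is positive definite and irreducible, with non-positive off-diagonal entries. Hence $R$ has positive entries. Fix $t$ and put $\gamma_j=R_{tj}$. For $t\le j<T$, summing the equations $(R^{-1}\gamma)_i=0$ over $i>j$ gives
\begin{align}\label{eq:flux}
\gamma_j-\gamma_{j+1}=h^{-2}\sum_{i>j}\xi_i^2\gamma_i .
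\end{align}
A symmetric identity holds to the left of $t$. So $\gamma$ is non-increasing away from $t$.

Call $i$ \emph{good} if $|x_i|\ge\jb{x_t}/4$. By \eqref{eq:xi}, good indices satisfy $\xi_i^2/h^2\ge c/\ell_t^2$. If $j\ge t$ and $j+1,\dots,j+n$ are good, with $n=\lceil\ell_t\rceil$, then \eqref{eq:flux} gives $\gamma_j-\gamma_{j+n}\ge(c/2)\gamma_{j+n}$. Thus $\gamma$ falls by a fixed factor across each such run, on either side of $t$.

The indices that are not good lie in an interval of length $h\jb{x_t}/2$. If $|x_t|\le1$, this length is at most $2\ell_t$. If $|x_t|>1$, the distance from $t$ to the interval is at least half its length. In both cases, the good indices between $t$ and $j$ form at most two runs, of total length at least $|j-t|/3-C\ell_t$. Hence $\gamma_j\le C\gamma_te^{-c|j-t|/\ell_t}$.

Since $\ell_t=o(T)$, the same count provides at least $\ell_t$ good indices $i$ within distance $C\ell_t$ of $t$. Each satisfies $\gamma_t^2\le2\gamma_i^2+C\ell_t\|D\gamma\|^2$. Averaging over them gives
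\begin{align*}
\gamma_t^2\le C\ell_th^{-2}\,\gamma'R^{-1}\gamma=C\ell_th^{-2}\gamma_t,
\end{align*}
which proves the first bound. The second follows from
\begin{align}\label{eq:peetre}
\jb{x_j}^p\le\jb{x_t}^p(1+|j-t|/\ell_t)^{|p|}.
\end{align}

(ii), (iii) Let $F_T$ interpolate the values $h^2\gamma_j/\ell_t$ linearly at the points $z_j=(t-j)/\ell_t$. On any fixed interval, for large $T$, it satisfies the distributional equation
\begin{align*}
-F_T''+\frac1{\ell_t}\sum_j\frac{\xi_j^2}{\jb{x_t}^2}F_T(z_j)\,\boldsymbol\delta_{z_j}=\boldsymbol\delta_0,
\end{align*}
where $\boldsymbol\delta_z$ is a unit mass. By (i), the $F_T$ are uniformly bounded. The equation then shows that they are locally uniformly Lipschitz. Every subsequential limit is a bounded solution of $-F''+VF=\boldsymbol\delta_0$, where
\begin{align*}
V(z)=\frac{(x+z/\jb{x})^2}{\jb{x}^2}\ \text{ in case (ii)},\qquad V=\omega(r)^2\ \text{ in case (iii)}.
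\end{align*}
This solution is unique, which gives both kernel limits. The last assertion follows by dominated convergence, using (i), \eqref{eq:peetre}, and $\int\omega^2F^2=1/(4\omega)=F(0)/2$.
\end{proof}

\begin{proposition}\label{prop:mean}
Let $y_t=y(t/T)+O(\delta)$ uniformly, where $y\in C^2[0,1]$ and $y(r_0)\ne0$. Put $\psi=R\xi y$.
\begin{enumerate}
\item[(i)] We have $|\psi_t|\le C/\jb{x_t}$. If $x_t\to x$, then $\psi_t\to y(r_0)\phi_\pm(x)$.
\item[(ii)] We have $Q_q(y)\sim J_\pm\,y(r_0)^2\,h$.
\item[(iii)] If $|x_t|\to\infty$ and $t/T\to r\in(0,1)$, then
\begin{align*}
\psi_t-y_t/\xi_t=O(|x_t|^{-5})+O\big(\delta/(ax_t^2)\big).
\end{align*}
If $r=r_0$, the first term on the right is $(2y(r_0)+o(1))\,v(x_t)^{-5}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The bound is Proposition \ref{prop:kernel}(i) with $p=1$. Dominated convergence gives the limit $y(r_0)\int\mathcal R(x,z)v(z)\,dz$. This integral is a bounded solution of $-\phi''+x^2\phi=v$, so it equals $\phi_\pm(x)$.

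(ii) Define $\chi(x)=(y/\omega)(r_0-hx/T)$ wherever the argument lies in $[0,1]$. Then $|\chi^{(i)}|\le C(h/T)^i$ for $i\le2$, and $\chi\to y(r_0)$ pointwise. Use the trial vector $\psi^0_j=(\chi\phi_\pm)(x_j)$ in \eqref{eq:Q}. By \eqref{eq:xi} and $a\jb{x_j}\le C$,
\begin{align*}
y_j-\xi_j\psi^0_j=y(j/T)\,(1-v\phi_\pm)(x_j)+O\big(\delta/(a\jb{x_j})\big).
\end{align*}
The remainder has squared norm $o(h)$. By Cauchy--Schwarz, $h\|D\psi^0\|^2\le\int\{(\chi\phi_\pm)'\}^2$. Since $\phi_\pm$ and $\phi'_\pm$ are square integrable, dominated convergence gives $\limsup Q_q(y)/h\le J_\pm y(r_0)^2$.

Conversely, by (i), the linear interpolant of the minimizer $\psi$ converges locally uniformly in $x$ to $y(r_0)\phi_\pm$. Restrict the sums in \eqref{eq:Q} to $|x_j|\le M$, use lower semicontinuity of the integral of the squared derivative, and let $M\to\infty$. This gives the matching lower bound.

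(iii) Fix a smooth function $\phi_0$ equal to $1/v$ for $|x|\ge1$, and now put $\psi^0_j=(\chi\phi_0)(x_j)$. Then $\psi^0_t-y_t/\xi_t=O(\delta/(ax_t^2))$, and
\begin{align*}
\psi-\psi^0=R\xi(y-\xi\psi^0)-h^2RL\psi^0 .
\end{align*}
The $j$th entry of $\xi(y-\xi\psi^0)$ is $O(1)$ for $|x_j|\le1$ and $O(\delta/a)$ otherwise. It is thus $O(\jb{x_j}^{-4}+\delta/a)$. By Proposition \ref{prop:kernel}(i), the first term contributes $O(x_t^{-6}+\delta/(ax_t^2))$.

For $j\in\{1,T\}$, we have $h^2|(L\psi^0)_j|\le Ch$. Also $R_{tj}\le Ch^{-1}e^{-cx_t^2}$, because $|j-t|\ge cT\ge ch|x_t|$. These two indices are negligible.

For $1<j<T$, we have $-h^2(L\psi^0)_j=(\chi\phi_0)''(x_j^*)$ for some $x_j^*$ within $1/h$ of $x_j$. As $|(\chi\phi_0)''(x)|\le C\jb{x}^{-3}$, these indices contribute $O(|x_t|^{-5})$. If $r=r_0$, then for $|j-t|=O(\ell_t)$ the second derivative equals $(2y(r_0)+o(1))v(x_t)^{-3}$. Proposition \ref{prop:kernel}(iii) and dominated convergence give the stated leading term, since $\ell_t^2/h^2\sim x_t^{-2}$ and $\int\frac12e^{-|z|}dz=1$.
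\end{proof}

\section{Maximum likelihood estimation of the variances}

This section applies to both designs, and also to model \eqref{eq:new}, which is the plain design with an intercept. Let $\mathcal V$ be the orthogonal complement of the diffuse regressors. These are $X\one$ and, in \eqref{eq:new}, also the vector of ones $\one$. Put $n=\dim\mathcal V$.

Up to a factor free of the variances, the diffuse likelihood is the density of the projection of $Y$ on $\mathcal V$ \citep{Harville1974}. Under the working model, this projection is centered Gaussian with covariance $\sigma_u^2(I+q\Sigma)$. Here $\Sigma$ is the compression of $XL^\dagger X$ to $\mathcal V$, and $L^\dagger$ is the pseudoinverse of $L$.

Let $\kappa_1\ge\dots\ge\kappa_n\ge0$ be the eigenvalues of $\Sigma$. Write $\check Y_j$ for the coordinates of $Y$ in an orthonormal eigenbasis, and put $w_j=1/(1+q\kappa_j)$. The minimized penalized sum of squares is $Q_q(Y)=\sum_jw_j\check Y_j^2$, where for \eqref{eq:new} the minimum in \eqref{eq:Q} is also taken over the intercept. Thus $\hat q$ minimizes
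\begin{align}\label{eq:profile}
\mathcal M=n\log\{Q_q(Y)/n\}-\sum_j\log w_j,\qquad\text{and}\quad\hat\sigma_u^2=Q_{\hat q}(Y)/n .
\end{align}

\begin{proposition}\label{prop:weyl}
We have $\kappa_j\le CT^2/j^2$ for all $j$. If $j\to\infty$ and $j/T\to0$, then $\kappa_j\sim(mT/(\pi j))^2$. In particular, there is a $j_0$ such that $\kappa_j\ge cT^2/j^2$ for $j_0\le j\le cT$.
\end{proposition}

\begin{proof}
The eigenvalues of $L$ are $4\sin^2(\pi j/(2T))$, $0\le j<T$. As $X$ is bounded, the first claim follows.

For the second, we use the usual bracketing argument for Weyl's law. By the min-max principle, $N(\kappa)=\#\{j:\kappa_j>\kappa\}$ differs by $O(1)$ from the number of positive eigenvalues of $X^2-\kappa L$. Split $\{1,\dots,T\}$ into $M$ nearly equal blocks, and delete the $M-1$ differences that join them. This changes the count by at most $M-1$. On a block of length $n'$ with constant $|X_t|=\bar X$, the count is
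\begin{align*}
\#\{0\le i<n':4\kappa\sin^2(\pi i/(2n'))<\bar X^2\}=(1+o(1))\frac{n'\bar X}{\pi\sqrt\kappa}+O(1)\qquad(\kappa\to\infty).
\end{align*}
Replace $|X_t|$ by its minimum and by its maximum on each block. Letting $T\to\infty$ and then $M\to\infty$, we obtain $N(\kappa)\sim mT/(\pi\sqrt\kappa)$ whenever $\kappa\to\infty$ and $\kappa=o(T^2)$. Inverting gives the second claim. If the third failed for all $j_0$ and $c$, some sequence with $j\to\infty$ and $j/T\to0$ would violate the second.
\end{proof}

The next proof splits the criterion into lack of fit, complexity, and a stochastic remainder, as in \citet{SvdV2015b}. We keep the constants and allow an unknown error variance.

\begin{proposition}\label{prop:ml}
Write $k=T\sqrt q$ and $y=\E Y$. Let $k_T\to\infty$ with $k_T=o(T)$, and let $c_0,p>0$. Suppose that for each $z>0$,
\begin{align*}
Q_q(y)/(\sigma^2k_T)\to c_0z^{-p}\qquad\text{when }k=zk_T .
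\end{align*}
Then $T\sqrt{\hat q}/k_T\pto(2pc_0/m)^{1/(1+p)}$ and $\hat\sigma_u^2\pto\sigma^2$.
\end{proposition}

\begin{proof}
Rescaling $Y$, we may take $\sigma=1$. Put $\bar w=n^{-1}\sum w_j$ and $P(k)=Q_q(y)$. The function $P$ is non-increasing, and $P\le\|y\|^2\le CT$. By Proposition \ref{prop:weyl}, uniformly in $q\le\bar q$,
\begin{align*}
\textstyle\sum_j(1-w_j)\le Ck,\qquad \bar w\ge c_1>0 .
\end{align*}
Write $Q_q(Y)=n\bar w+P+Z_0+Z_1(k)$, where $Z_0=\sum(\check u_j^2-1)=O_p(\sqrt T)$ does not depend on $k$, and
\begin{align*}
Z_1(k)=-\sum_j(1-w_j)(\check u_j^2-1)+2\sum_jw_j\check y_j\check u_j .
\end{align*}
The sums $\sum_{j\ge i}\check y_j\check u_j$ have the joint law of a Brownian motion at the times $\sum_{j\ge i}\check y_j^2$. The law of the iterated logarithm therefore provides $\Lambda=O_p(1)$ such that, for all $i$,
\begin{align*}
\Big|\sum_{j\le i}(\check u_j^2-1)\Big|\le\Lambda i^{2/3},\qquad
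\Big|\sum_{j\ge i}\check y_j\check u_j\Big|\le\Lambda\Big(1+\sum_{j\ge i}\check y_j^2\Big)^{2/3}.
\end{align*}
The weights $w_j\in(0,1]$ are non-decreasing in $j$. So the two sums in $Z_1$ are convex combinations of these partial sums and zero. Jensen's inequality gives $|Z_1(k)|\le C\Lambda(1+k+P)^{2/3}$ for all $k$.

Now expand the logarithm in \eqref{eq:profile} around $\bar w+P/n$. This quantity stays in a compact subset of $(0,\infty)$ and differs from one by $O((k+P)/n)$. Uniformly in $q\in[0,\bar q]$, we obtain
\begin{align}\label{eq:expand}
\mathcal M-Z_0=\Phi(k)+n\log\Big(1+\frac{P}{n\bar w}\Big)+o_p(1)\,(k_T+k+P),
\end{align}
where
\begin{align*}
\Phi(k)=n\log\bar w-\sum_j\log w_j=\sum_j\Big(\frac{w_j}{\bar w}-1-\log\frac{w_j}{\bar w}\Big).
\end{align*}
Every term of the last sum is non-negative, and is at least one if $w_j\le c_1e^{-2}$. By Proposition \ref{prop:weyl}, this holds for $j_0\le j\le ck$. Thus $\Phi(k)\ge ck-C$. The second term in \eqref{eq:expand} is at least $cP$. With probability tending to one, therefore,
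\begin{align}\label{eq:coercive}
\mathcal M-Z_0\ge c\,(k+P(k))-k_T\qquad\text{for all }q\in[0,\bar q].
\end{align}

For $k=zk_T$, Proposition \ref{prop:weyl} and dominated convergence give
\begin{align*}
-\frac1k\sum_j\log w_j\to\int_0^\infty\log\Big(1+\frac{m^2}{\pi^2x^2}\Big)dx=m,\qquad
\frac1k\sum_j(1-w_j)\to\int_0^\infty\frac{m^2\,dx}{m^2+\pi^2x^2}=\frac m2 .
\end{align*}
By monotonicity in $k$, these limits and the assumed limit of $P/k_T$ are uniform for $z$ in compact subsets of $(0,\infty)$. On such sets, $(\mathcal M-Z_0)/k_T$ converges uniformly in probability to $mz/2+c_0z^{-p}$.

By \eqref{eq:coercive} and the monotonicity of $P$, the minimizer lies in a sufficiently large compact set of this kind with probability tending to one. It therefore converges to the unique minimizer of the limit, which is $(2pc_0/m)^{1/(1+p)}$. On the same compact set, $Q_q(Y)/n\pto1$ uniformly.
\end{proof}

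It remains to justify inserting $\hat q$ in the smoother. Let $\theta$ be $\beta$, or $(S_0,\beta)$ in \eqref{eq:new}, and write the model as $Y=W\theta+u$. Put $A_q=W'W+q^{-1}L$, padding $L$ with zeros for the intercept. For a deterministic vector $\lambda\neq0$, the smoothed variance of $\lambda'\theta$ is $\sigma_u^2V_q$ with $V_q=\lambda'A_q^{-1}\lambda$. The random part of its smoothed mean is $\mathcal N_q=\lambda'A_q^{-1}W'u$.

\begin{proposition}\label{prop:plug}
For deterministic $q>0$, $\mathcal N_q$ is centered Gaussian with variance at most $\sigma^2V_q$. If $\hat q/q\pto1$, then $V_{\hat q}/V_q\pto1$ and $\mathcal N_{\hat q}-\mathcal N_q=o_p(V_q^{1/2})$.
\end{proposition}

\begin{proof}
The variance bound follows from $W'W\le A_q$. If $|\log(q'/q)|\le\varepsilon\le1$, then $e^{-\varepsilon}\le V_{q'}/V_q\le e^\varepsilon$. Also
\begin{align*}
\partial\mathcal N_q/\partial\log q=\lambda'A_q^{-1}(q^{-1}L)A_q^{-1}W'u .
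\end{align*}
This has variance at most $\sigma^2V_q$, since $W'W\le A_q$ and $0\le q^{-1}L\le A_q$. Integrating over $\log q'$ shows that the expected supremum of $|\mathcal N_{q'}-\mathcal N_q|$ over $|\log(q'/q)|\le\varepsilon$ is at most $C\varepsilon V_q^{1/2}$. As $\varepsilon$ is arbitrary, the result follows.
\end{proof}

\begin{remark}\label{rem:plug}
A limit for the non-random part that holds along every deterministic sequence $q'\sim q$ also holds in probability at $\hat q$. To see this, choose $\varepsilon_T\to0$ with $P(|\log(\hat q/q)|>\varepsilon_T)\to0$, and take the least favorable $q'$ in this range.
\end{remark}

\section{Theoretical analysis of the two estimators}

In the next two propositions, $h_*$ and $d_*$ are given by \eqref{eq:hstar} and \eqref{eq:dstar}. We put $q_*=T^2/(b^2h_*^4)$ and $a_*=bh_*/T$.

\begin{proposition}\label{prop:main}
For the estimator based on \eqref{eq:bhk}, $\hat q/q_*\pto1$ and $\hat\sigma_u^2\pto\sigma^2$. If $(t_0-t)/h_*\to x\in\mathbb R$, then
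\begin{align*}
a_*\iota_t(\hat\alpha_t-1/2)\pto-s\,\phi_+(x),\qquad \SE_t^2\pto\frac{J_+s^2}{bm}\,\mathcal R(x,x).
\end{align*}
In particular, \eqref{eq:collapse} and \eqref{eq:se} hold.
\end{proposition}

\begin{proof}
Here $y=g-e/2$, so $y(r_0)=-s$. If $T\sqrt q=zT^{2/3}$, then $q$ is admissible and $h=T^{2/3}(bz)^{-1/2}$. By Proposition \ref{prop:mean}(ii), Proposition \ref{prop:ml} applies with
\begin{align*}
k_T=T^{2/3},\qquad p=1/2,\qquad c_0=J_+s^2/(\sigma^2\sqrt b).
\end{align*}
The limiting value $z=(c_0/m)^{2/3}$ corresponds to $h=h_*$. This proves the first two claims.

By \eqref{eq:smoother}, $a\hat\beta_t=\psi_t+(R\xi u)_t$. For deterministic $q\sim q_*$, the first term tends to $-s\phi_+(x)$. The second has variance at most $\sigma^2R_{tt}=O(1/h)$. Moreover,
\begin{align*}
\frac{\sigma^2R_{tt}}{a^2}\sim\frac{\sigma^2\mathcal R(x,x)}{h_*a_*^2}=\frac{J_+s^2}{bm}\mathcal R(x,x).
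\end{align*}
Proposition \ref{prop:plug} and Remark \ref{rem:plug} transfer these limits to $\hat q$.

Since $\iota_tE_t/a_*\to|x|$ and $E_t\to0$, we obtain \eqref{eq:collapse}. For $t=\tau$ we have $x=0$ and $\iota_\tau=-1$. Then \eqref{eq:se} follows from $\phi_+(0)=\sqrt\pi/2$ and $J_+\mathcal R(0,0)=(\pi\nu/2)/(2\nu)=\pi/4$.
\end{proof}

\begin{proposition}\label{prop:cover}
Let $t/T\to r\in(0,1)$, and put $\mathcal T_t=\iota_t(\hat\alpha_t-\alpha_t)/\SE_t$.
\begin{enumerate}
\item[(i)] If $|t-t_0|=o(d_*)$ and $|t-t_0|/h_*$ stays away from $x_+$, then $|\mathcal T_t|\pto\infty$.
\item[(ii)] If $|t-t_0|/d_*\to z\in(0,\infty]$, then $\mathcal T_t\dto N(-z^{-9/2},1/2)$. Hence \eqref{eq:cover} holds.
\item[(iii)] If $r\ne r_0$, then $q_*^{-1/4}(\hat\alpha_t-\alpha_t)\dto N\big(0,\sigma^2/(4|e(r)|)\big)$. Here $q_*^{-1/4}$ is a constant multiple of $T^{1/6}$.
\end{enumerate}
\end{proposition}

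\begin{proof}
By Propositions \ref{prop:plug} and \ref{prop:main} and Remark \ref{rem:plug}, it suffices to take $\sigma_u=\sigma$ and an arbitrary deterministic $q\sim q_*$. Then
\begin{align}\label{eq:T}
\mathcal T_t=\frac{\psi_t-y_t/\xi_t}{\sigma\sqrt{R_{tt}}}+\frac{(R\xi u)_t}{\sigma\sqrt{R_{tt}}},
\end{align}
and the second term is centered Gaussian with variance at most one. Passing to subsequences, we may assume that $x_t$ converges or that $|x_t|\to\infty$.

Suppose that $x_t\to x$ with $|x|\neq x_+$. Then $|\psi_t-y_t/\xi_t|$ tends to $s\,|\phi_+(x)-1/|x||\in(0,\infty]$, while $R_{tt}\to0$. So the first term in \eqref{eq:T} diverges.

Suppose that $|x_t|\to\infty$. By Proposition \ref{prop:kernel}(iii), the variance of the second term tends to $1/2$. For the first term we use Proposition \ref{prop:mean}(iii). Its remainder contributes $O(\delta a^{-1}h^{1/2}|x_t|^{-3/2})=o(1)$, because $\delta a^{-1}h^{1/2}$ is bounded. If $r=r_0$, its leading part contributes
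\begin{align*}
-(1+o(1))\,\frac{2s}{\sigma|x_t|^{5}}\sqrt{2h|x_t|}=-(1+o(1))\Big(\frac{d_*}{|t-t_0|}\Big)^{9/2}.
\end{align*}
If $r\ne r_0$, it contributes $O(h^{1/2}|x_t|^{-9/2})=o(1)$. This proves (i) and (ii).

For $r\neq r_0$, we have $a\,\omega(r)|x_t|\to|e(r)|$ and $ah=q^{-1/2}$. Thus $\sigma^2R_{tt}/a^2\sim\sigma^2\sqrt{q_*}/(2|e(r)|)$, and (iii) follows from (ii) with $z=\infty$.
\end{proof}

\begin{remark}\label{rem:plain}
Both proofs apply to the plain design, with $(J_-,\phi_-,x_-)$ in place of $(J_+,\phi_+,x_+)$. The profile becomes $a_*\hat\alpha_t\pto-s\phi_-(x)$. Since $J_-=2J_+$, omitting the reflection multiplies the limit of $\SE_\tau$ by $\sqrt2$. Changing $q$ does not help either. For any admissible $q$, we have $x_\tau\to0$ and $\xi_\tau\to0$, so the first term in \eqref{eq:T} diverges at $t=\tau$.
\end{remark}

\begin{remark}
The variance $1/2$ in (ii) reflects the known conservativeness of pointwise intervals from a Brownian motion prior when the bias is negligible \citep{SvdV2015a,TravisRay2023}. The shift $z^{-9/2}$ is due to the pole.
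\end{remark}

\begin{proposition}\label{prop:repair}
Suppose that $f=(g+s)/e$ is not constant. Let $(\tilde\sigma_u^2,\tilde q)$ maximize the likelihood of \eqref{eq:new}. Then
\begin{align*}
\tilde\sigma_u^2\pto\sigma^2,\qquad T^{2/3}\sqrt{\tilde q}\pto\Big(\frac{4}{m\sigma^2}\int_0^1f'(r)^2dr\Big)^{1/3}.
\end{align*}
If $t/T$ stays away from $0$ and $1$, then $(\tilde\alpha_t-\alpha_t)/\widetilde{\SE}_t=Z_t+o_p(1)$, where $Z_t$ is centered Gaussian with variance at most one. Moreover, $E_t^2\,\widetilde{\SE}_t^2$ is of exact order $T^{-5/6}(1+|t-t_0|T^{-5/6})$ in probability. In particular, \eqref{eq:valid} and the rates stated after it hold.
\end{proposition}

\begin{proof}
We use the plain design and write $f$ also for the vector $(f(t/T))_t$. Then $\mu=-s\one+Xf+\zeta$, where $\max_t|\zeta_t|=O(\delta)$ and hence $\|\zeta\|\to0$.

\emph{The variances.} Let $T\sqrt q=zT^{1/3}$. We claim that, in the model with intercept,
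\begin{align}\label{eq:Qsmooth}
Q_q(\mu)\sim\frac1{qT}\int(f')^2=T^{1/3}z^{-2}\int(f')^2 .
\end{align}
We may ignore $\zeta$, because $Q_q^{1/2}$ is a seminorm bounded by the Euclidean norm. The trial value $(S_0,\beta)=(s,f)$ gives the upper bound. The minimizer consequently satisfies
\begin{align*}
T\|D\beta\|^2=O(1),\qquad \frac1T\sum_t\{S_0-s+E_t(f_t-\beta_t)\}^2\to0 .
\end{align*}
By the first relation, the linear interpolants of $\beta_t-\beta_1$ in rescaled time are uniformly bounded and equicontinuous. By the second, and the linear independence of $1$ and $e$, the pair $(S_0,\beta_1)$ is bounded. Any subsequential limit is continuous and satisfies $S_0-s+e(f-\beta)=0$ on $[0,1]$. Evaluating at $r_0$ gives $S_0=s$, and then $\beta=f$. Lower semicontinuity yields $\liminf T\|D\beta\|^2\ge\int(f')^2$, which proves \eqref{eq:Qsmooth}. Proposition \ref{prop:ml}, with $k_T=T^{1/3}$ and $p=2$, gives the first two assertions.

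By Proposition \ref{prop:plug} and Remark \ref{rem:plug}, it now suffices to consider deterministic $q$ of exact order $T^{-4/3}$. Then $h$ is of exact order $T^{5/6}$.

\emph{The smoothed variance.} Put $H=\xi R\xi$, $\psi=R\xi\one$, and $\rho=(I-H)\one$, so that $\rho_t=1-\xi_t\psi_t$. By \eqref{eq:Q} and Proposition \ref{prop:mean} with $y\equiv1$, we have $\rho'\one\sim J_-h$, and the $\rho_t$ are bounded.

Integrating out $\beta$ shows that $S_0$ has smoothed mean $\tilde S_0=-\rho'G/\rho'\one$ and smoothed variance $\sigma_u^2/\rho'\one$. By conditioning on $S_0$, the signal $-S_0+E_t\beta_t$ has smoothed mean and variance
\begin{align*}
\tilde\mu_t=(HG)_t-\tilde S_0\rho_t,\qquad \sigma_u^2V_t,\quad\text{where }V_t=\xi_t^2R_{tt}+\rho_t^2/\rho'\one .
\end{align*}
If $x_t\to x$, then
\begin{align*}
hV_t\to x^2\mathcal R(x,x)+(1-x\phi_-(x))^2/J_->0 .
\end{align*}
If $|x_t|\to\infty$ and $t/T\to r\in(0,1)$, then $hV_t\sim\omega(r)|x_t|/2$. Arguing along subsequences, we conclude that $V_t$ is of exact order $\jb{x_t}/h$. Since $\tilde\alpha_t=\tilde\mu_t/E_t$, this is the assertion about $\widetilde{\SE}_t$.

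\emph{The bias.} Let $B=(I-H)(Xf+\zeta)$. Then $\E\tilde S_0-s=-\one'B/\rho'\one$ and $\E\tilde\mu_t-\mu_t=-B_t-(\E\tilde S_0-s)\rho_t$. Hence
\begin{align}\label{eq:bias}
\frac{|\E\tilde\mu_t-\mu_t|}{\sqrt{V_t}}\le C\sqrt h\,|B_t|+\frac{C}{\sqrt h}\,|\one'B| .
\end{align}
We have $(I-H)Xf=ah^2\xi RLf$. As $f\in C^2[0,1]$, the entries of $Lf$ are $O(T^{-2})$, except for the first and last, which are $O(T^{-1})$. For these two indices, $R_{tj}\le Ce^{-cT/h}$, which is smaller than any power of $T$. Proposition \ref{prop:kernel}(i), with $p=0$ for $Lf$ and $p=1$ for $\zeta$, gives
\begin{align*}
|B_t|\le Cah^2T^{-2}+C\delta=O(T^{-1/2}).
\end{align*}
Next, $\one'B=ah^2\psi'Lf+\rho'\zeta$. We have $|\psi_j|\le C/\jb{x_j}$, and $\|\rho\|^2\le\rho'\one$ because $0\le H\le I$. Therefore
\begin{align*}
|\one'B|\le Cah^3T^{-2}\log T+C\sqrt h\,\|\zeta\|=O(T^{1/3}\log T)+o(\sqrt h).
\end{align*}
Since $\sqrt h$ is of order $T^{5/12}$, the right side of \eqref{eq:bias} tends to zero. The random part of $\tilde\mu_t$ is centered Gaussian with variance at most $\sigma^2V_t$, by Proposition \ref{prop:plug}. This proves the representation of the studentized error. It holds along every sequence $t$ in $[\varepsilon T,(1-\varepsilon)T]$, including the least favorable one, which gives \eqref{eq:valid}.
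\end{proof}

\end{document}
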